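# Logarithmic Relaxation of the Gibbs Samplers for Bayesian Support Vector Machines and Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian support vector machines and Bayesian quantile regression are usually fitted by a Gibbs sampler with one inverse Gaussian latent variable per observation. We determine the relaxation time of this sampler up to constant factors. For $n$ independent observations and $p$ sub-Gaussian covariates, under local conditions on the residual density, it is of exact order $\log(n/p)$ with high probability whenever $n/p$ exceeds a constant. With a normal prior of covariance $p^{-1}I$, it is of order $\log(2+n/p)$ for all $n$ and $p$. The proof has two main parts. First, we compare the sampler with the Langevin diffusion by freezing a random set of residuals. This also gives a polynomial bound for every data set. Second, we use a convolution of the loss to show that the posterior has Poincaré constant of order $1/n$, even when $p$ is proportional to $n$ and the log-posterior is piecewise linear.

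## 1 Introduction

The hinge loss and the check loss are standard tools for classification and for estimating conditional quantiles. When uncertainty estimates are needed, it is common to exponentiate the loss and treat the result as a posterior distribution (Yu and Moyeed, 2001). Polson and Scott (2011) and Kozumi and Kobayashi (2011) sampled these posteriors by writing them as Gaussian mixtures. The resulting Gibbs samplers have no step size and no rejection step, and they are widely used.

Their speed is hard to analyze for two reasons. The loss is piecewise linear, so the Hessian of the log-likelihood vanishes almost everywhere and the usual curvature criteria see only the prior. In addition, the latent precision of an observation with residual $r$ has mean $1/|r|$. Each iteration therefore almost freezes the chain in some directions, and these directions change with the current state. This raises the question: *How many iterations do these samplers need per independent draw, as a function of the sample size and the dimension?*

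We answer it in terms of the relaxation time, the reciprocal of the spectral gap.

- *The exact order of the relaxation time.* For random designs it lies between $c\log(n/p)$ and $C\log(n/p)$. The result covers every regime from fixed $p$ to $p$ proportional to $n$, and it allows a flat prior.
- *A comparison theorem for arbitrary data.* We bound the sampler in terms of the Langevin diffusion, with the singular weights $1/|r|$ replaced by $1/(|r|+h)$. A polynomial bound follows with no assumption on the data.
- *An optimal Poincaré inequality.* The posterior has Poincaré constant of order $1/n$. No Gaussian approximation of the posterior is used.

### 1.1 Related Works

*Data augmentation.* Liu, Wong and Kong (1994) related the spectral gap of a two-block Gibbs sampler to a maximal correlation. Khare and Hobert (2012) proved geometric ergodicity of the quantile regression sampler, without determining how the rate depends on $n$ and $p$. Johndrow et al. (2019) showed that the probit and logistic samplers can be slow on imbalanced data. Polynomial mixing bounds were proved by Lee and Zhang (2024) for probit, logistic and lasso regression, by Ascolani and Zanella (2025) for probit regression, and by Cui and Qin (2025) for lasso models with log-concave likelihoods. We know of no earlier polynomial bound for the two samplers studied here.

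*Nonsmooth posteriors.* Belloni and Chernozhukov (2009) and Tang and Yang (2024) analyzed Metropolis algorithms for posteriors that need not be smooth. Their arguments require the posterior to be close to a Gaussian, which confines $p$ to a fractional power of $n$. Their iteration bounds grow polynomially in $p$.

*Tools.* Convolving a kinked loss with a kernel preserves convexity and produces a Hessian made of the observations near the kink. This was developed for quantile regression by Fernandes, Guerre and Horta (2021), and used for the hinge loss by Wang et al. (2022) and Chen, Qiao and Zhu (2025). We use it only inside the proofs, so neither the posterior nor the sampler is changed. Bounding variances through duality and Bochner's identity is Hörmander's $L^2$ method; see Cordero-Erausquelin, Fradelizi and Maurey (2004). We also rely on the theorem of Milman (2009) that Lipschitz functions determine the spectral gap of a log-concave measure.

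### 1.2 Paper Organization and Notations

Section 2 describes the sampler and the smoothing identity. Section 3 states the results, Section 4 checks their assumptions in two models, and Section 5 concludes. All proofs are in the Supplementary Material that follows.

We write $|v|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\|\cdot\|_\pi$ for the norm of $L^2(\pi)$. The positive constants $c,C$ may change from line to line and depend only on the constant $K$ of Section 3. Throughout, $\ell=\log(n/p)$.

## 2 Methodology

### 2.1 Model Setup

Let $A$ be an $n\times p$ matrix with rows $a_i^\top$, let $b_1,\dots,b_n\in\mathbb R$, and put $r_i=r_i(\beta)=b_i-a_i^\top\beta$. For $\theta\in[-1,1]$ and a prior precision $Q\succeq0$, consider the density $\pi\propto e^{-V}$ with
$$
V(\beta)=\sum_{i=1}^n\psi(r_i)+\tfrac12\beta^\top Q\beta,\qquad \psi(r)=|r|+\theta r .
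$$
We assume that $e^{-V}$ is integrable. For data $(x_i,Y_i)$, there are two cases of interest.

1. (Support vector machine) Take $a_i=Y_ix_i$, $b_i=1$ and $\theta=1$.
2. (Quantile regression at level $\tau$ with fixed scale $\sigma$) Take $a_i=x_i/(2\sigma)$, $b_i=Y_i/(2\sigma)$ and $\theta=2\tau-1$.

### 2.2 The Gibbs Sampler

Let $m(\omega)=(2\pi\omega^3)^{-1/2}e^{-1/(2\omega)}$ be the density of $\xi^{-2}$ for a standard normal $\xi$. Then $e^{-|r|}=\int_0^\infty e^{-\omega r^2/2}m(\omega)\,d\omega$. Up to a change of latent variables, both samplers are the following algorithm.

> **Algorithm 1.** Given $\beta$:
> 1. Draw $\omega_1,\dots,\omega_n$ independently, where $\omega_i$ has density $m(\omega)\exp(|r_i|-\omega r_i^2/2)$.
> 2. Set $P_\omega=Q+\sum_i\omega_ia_ia_i^\top$ and $\mu_\omega=P_\omega^{-1}\sum_i(\omega_ib_i+\theta)a_i$. Draw the new $\beta$ from $N(\mu_\omega,P_\omega^{-1})$.

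Under the stationary law of $(\beta,\omega)$, define
$$
\mathcal E(f)=E\operatorname{var}\{f(\beta)\mid\omega\},\qquad t_{\rm rel}=\sup_f\frac{\operatorname{var}_\pi f}{\mathcal E(f)} .
$$
The transition operator is self-adjoint and positive semidefinite, with Dirichlet form $\mathcal E$. So the law $\nu_k$ of the $k$th iterate satisfies
$$
\chi^2(\nu_k\,\|\,\pi)\le(1-1/t_{\rm rel})^{2k}\chi^2(\nu_0\,\|\,\pi).\tag{1}
$$

The first lemma describes one latent variable $\omega$ at residual $r$.

**Lemma 2.1 (Latent Precisions).** *Let $0<h\le1/2$ and $q(r)=\operatorname{pr}(\omega>h^{-2})$.*

1. *We have $q(r)\le h$ and $E(\omega\mid\omega\le h^{-2})\le6/(|r|+h)$.*
2. *The function $q$ is Lipschitz, and $q'(r)^2\le2h/(|r|+h)$ for $r\ne0$.*
3. *If $W\ge1$ and $|r|\le1$, then $E\min(\omega,W)\ge1/\{2\max(|r|,W^{-1/2})\}$.*

### 2.3 A Convolution Identity

Let $\mathcal Lu=\Delta u-\nabla V^\top\nabla u$ be the Langevin generator. The Poincaré constant $C_\pi$ is the least number with $\operatorname{var}_\pi f\le C_\pi\|\nabla f\|_\pi^2$ for all smooth $f$. It is finite because $\pi$ is log-concave.

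The curvature of the likelihood sits on the hyperplanes $\{r_i=0\}$. Let $\pi_i$ be the measure on $\{r_i=0\}$ with density $\pi/|a_i|$ with respect to surface measure, and set $\pi_i=0$ if $a_i=0$.

To spread this curvature out, convolve $|r|$ with the uniform kernel on $[-\eta,\eta]$. The smoothed loss minus the original loss has derivative
$$
\zeta(r)=\{r/\eta-\operatorname{sign}(r)\}\,1\{|r|\le\eta\}.
$$
Integrating by parts against $\zeta$ converts an integral over a hyperplane into an integral over a slab.

**Lemma 2.2 (Curvature Identities).** *The operator $\mathcal L$ is essentially self-adjoint on $C_c^\infty$ in $L^2(\pi)$. For $u\in C_c^\infty$ and bounded Lipschitz $g$,*
$$
\|\mathcal Lu\|_\pi^2=\int\big(\|\nabla^2u\|_F^2+\nabla u^\top Q\nabla u\big)d\pi+2\sum_i\int(a_i^\top\nabla u)^2d\pi_i,\tag{2}
$$
$$
\|\nabla V\|_\pi^2=\operatorname{tr}Q+2\sum_i|a_i|^2\pi_i(\mathbb R^p),\tag{3}
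$$
$$
|a_i|^2\Big(\frac1\eta\int_{|r_i|\le\eta}g\,d\pi-2\int g\,d\pi_i\Big)=\int\zeta(r_i)\,a_i^\top(\nabla g-g\nabla V)\,d\pi.\tag{4}
$$

## 3 Theoretical Properties

The results for random designs use the following assumptions, with a fixed constant $K\ge2$.

**(A1)** The pairs $(a_i,b_i)$ are independent copies of $(a,b)$. For every unit vector $v$, $E\exp\{(a^\top v)^2/K\}\le2$. Also $\operatorname{pr}(|a|^2<p/K)\le Ke^{-p/K}$.

**(A2)** The risk $R(\beta)=E\{\psi(b-a^\top\beta)-\psi(b)\}$ has a minimizer $\beta^*$. Let $\mathcal B=\{\beta:|\beta-\beta^*|\le1/K\}$. For $\beta\in\mathcal B$, unit $v$ and $0<t\le1/K$, the residual $r=b-a^\top\beta$ satisfies
$$
E\big[e^{(a^\top v)^2/K}1\{|r|\le t\}\big]\le Kt,\qquad
\operatorname{pr}\big(|r|\le t,\ |a^\top v|\ge1/K,\ |a|^2\ge p/K\big)\ge t/K .
$$

**(A3)** $\|Q\|\le Kn$ and $|Q\beta^*|\le K(np)^{1/2}$.

Assumption (A1) asks for sub-Gaussian covariates that are rarely short. They need not be centered. Assumption (A2) says that the residual has a density of constant order near zero, and that the covariates remain sub-Gaussian and nondegenerate there. It is needed only near $\beta^*$. This matters for a support vector machine with an intercept, where a constant classifier puts a whole class exactly on the kink. Assumption (A3) limits the strength of the prior and includes $Q=0$. The model need not be correctly specified.

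The first theorem needs none of these assumptions. For $S\subseteq\{1,\dots,n\}$, let $\Pi_S$ be the orthogonal projection onto $\{a_i:i\in S\}^\perp$. These are the directions that leave the residuals in $S$ unchanged. Define
$$
\kappa_h=\lambda_{\min}(E\,\Pi_S),\qquad H_h(\beta)=\sum_{i=1}^n\frac{a_ia_i^\top}{|r_i(\beta)|+h},
$$
where the data are fixed and $S$ contains each index independently with probability $2h$.

**Theorem 1 (Comparison with the Langevin Diffusion).** *Let $0<h\le1/2$ and $\kappa_h>0$. For all $f\in L^2(\pi)$ and $u\in C_c^\infty$,*
$$
\Big(\int f\,\mathcal Lu\,d\pi\Big)^2\le\frac{14}{\kappa_h^4}\,\mathcal E(f)\int\Big\{\|\nabla^2u\|_F^2+\big(\|Q\|+\|H_h\|\big)|\nabla u|^2\Big\}d\pi .
$$

A larger $h$ makes $H_h$ smaller but freezes more directions. The choice $h=1/(4n)$ is available for every data set.

**Corollary 1.** *For arbitrary data and $Q\succ0$, we have $t_{\rm rel}\le224\,(1+4n\|AQ^{-1}A^\top\|)$.*

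For random designs one can freeze a constant fraction of all $p$ directions, which allows $h\asymp p/n$. The data also supply curvature, as the next theorem shows.

**Theorem 2 (Poincaré Constant).** *Assume (A1)–(A3). There is $C_0=C_0(K)$ such that, if $n\ge C_0p$, then with probability at least $1-C/n$ the posterior is proper and $c/n\le C_\pi\le C/n$.*

Our main result follows.

**Theorem 3 (Relaxation Time).** *Assume (A1)–(A3) and $n\ge C_0p$. With probability at least $1-C/n$,*
$$
c\log(n/p)\le t_{\rm rel}\le C\log(n/p).
$$

The logarithm comes from a harmonic sum. About $nt$ observations have residuals of order $t$, and each has a latent precision of mean about $1/t$. So each relevant dyadic scale contributes order $n$ to $P_\omega$, while the posterior precision is of order $n$ in total.

**Corollary 2 (Mixing Time).** *On the event of Theorem 3, the chain is within total variation $\varepsilon$ of $\pi$ after*

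1. *$C\ell\log(M/\varepsilon)$ iterations, if $d\nu_0/d\pi\le M$;*
2. *$C\ell\{p\ell+\log(1/\varepsilon)\}$ iterations, if $\nu_0$ is uniform on the ball of radius $p/n$ around a posterior mode.*

The prior $N(0,p^{-1}I)$ keeps the linear predictors of constant order. With it, no relation between $n$ and $p$ is needed.

**Corollary 3.** *Assume (A1), (A2), $|\beta^*|\le K$ and $Q=pI$. For all $n$ and $p$, with probability at least $1-C/n$,*
$$
c\log(2+n/p)\le t_{\rm rel}\le C\log(2+n/p).
$$

## 4 Two Applications

*Quantile regression.* Let $x=(1,\tilde x)$, where $\tilde x$ has independent, centered, uniformly sub-Gaussian coordinates of unit variance. Let $Y=x^\top\beta^*+e$. The error $e$ is independent of $x$, has $\tau$-quantile zero, and has a bounded density that is bounded away from zero near the origin. It may have arbitrarily heavy tails.

Assumption (A1) follows from standard sub-Gaussian bounds and Bernstein's inequality. Given $x$, the event $|r|\le t$ has probability $O(t)$, and this order is attained when $t$ and $|x^\top(\beta-\beta^*)|$ are small. The Paley–Zygmund inequality bounds $\operatorname{pr}(|x^\top v|\ge1/2)$ from below. As $K\to\infty$, the probability that $|x^\top(\beta-\beta^*)|$ is not small tends to zero uniformly on $\mathcal B$. So does $\operatorname{pr}(|a|^2<p/K)$, by the intercept for small $p$ and by concentration for large $p$. Hence (A2) holds with $K$ independent of $p$.

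*Support vector machines.* Let $Y=\pm1$ with equal probabilities and $x=(1,Y\mu+g)$, where $g\sim N(0,I_{p-1})$ is independent of $Y$ and $|\mu|>0$ is fixed. Then $a=(Y,\mu+\tilde g)$, with $\tilde g$ standard normal and independent of $Y$, so (A1) holds. The risk is coercive. By symmetry and convexity it has a minimizer $(0,\gamma\mu)$, where $\gamma>0$ depends only on $|\mu|$.

Near this point the slope has norm of constant order, so $r$ has a density of constant order near zero. Conditioning on a small value of $r$ leaves both labels with probability bounded below. Given the label, it fixes one coordinate of $\tilde g$ at a bounded value and leaves the others standard normal. The conditional law of $a$ is therefore sub-Gaussian, and its second moment matrix is bounded below because $a^\top\beta=1-r$ is close to one. The Paley–Zygmund inequality gives (A2) as before.

In both models, with a flat prior, the relaxation time is of order $\log n$ when $p\le n^{1-\delta}$ for a fixed $\delta>0$. It is bounded when $n/p$ is a large constant.

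## 5 Conclusion

The standard Gibbs samplers for the hinge and check losses have relaxation time of order $\log(n/p)$ on regular random designs. Their slowdown with the sample size is real, but only logarithmic. Three questions remain. Our bound from an explicit starting distribution carries a factor $p$, which an entropy contraction inequality might remove. We have kept the scale parameter fixed and the prior Gaussian or flat, whereas some applications sample the scale or use shrinkage priors. Finally, we do not know the sharp worst-case form of Corollary 1.

## Supplementary Material

### A. Proofs of Lemmas 2.1 and 2.2

**Proof of Lemma 2.1.** By symmetry take $r\ge0$. For $r>0$, $\omega$ is inverse Gaussian with mean $1/r$ and variance $1/r^3$. The family has a monotone likelihood ratio, so $\omega$ is stochastically decreasing in $r$. In particular $\operatorname{pr}(\omega>w)\le\operatorname{pr}(|\xi|<w^{-1/2})\le w^{-1/2}$.

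(1) This tail bound gives $q\le h$ and $E\min(\omega,h^{-2})\le\min(1/r,2/h)\le3/(r+h)$. Divide by $1-q\ge1/2$.

(2) For $r>0$ we have $q'(r)=E[1\{\omega>h^{-2}\}(1-r\omega)]$. The score $1-r\omega$ has mean zero and is at most one, so $|q'|\le1$. Its variance is $1/r$, so $q'^2\le h/r$. Finally, $\min(1,h/r)\le2h/(r+h)$, and $q$ is continuous at zero.

(3) Use $\min(\omega,W)\ge\omega-\omega^2/(4W)$ and $E\omega^2\le2/r^3$. This proves the claim for $W^{-1/2}\le r\le1$. Monotonicity covers smaller $r$. ∎

**Proof of Lemma 2.2.** Suppose $f\in L^2(\pi)$ is orthogonal to $(1-\mathcal L)C_c^\infty$. Then $F=fe^{-V}$ solves $\Delta F=F-\operatorname{div}(F\nabla V)$ in distributions. Since $\nabla V$ is locally bounded, $F$ and $f$ belong to $H^1_{\rm loc}$. Hence $\int(fv+\nabla f^\top\nabla v)d\pi=0$ for all compactly supported $v\in H^1$. Taking $v=\varphi^2f$ for a cutoff $\varphi$ gives $\int\varphi^2f^2d\pi\le\int f^2|\nabla\varphi|^2d\pi$. Letting $\varphi\uparrow1$ shows that $f=0$. This proves essential self-adjointness.

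For a smooth potential, integration by parts gives Bochner's identity $\|\mathcal Lu\|_\pi^2=\int(\|\nabla^2u\|_F^2+\nabla u^\top\nabla^2V\nabla u)d\pi$, and also $\|\nabla V\|_\pi^2=\int\Delta V\,d\pi$. Apply these after convolving $|r|$ with a smooth, even, compactly supported kernel $k_\epsilon$. As the bandwidth $\epsilon$ tends to zero, the potential converges to $V$ uniformly, and its gradient converges almost everywhere with bounded error. Its Hessian is $Q+2\sum_ik_\epsilon(r_i)a_ia_i^\top$. Since $e^{-V}$ is continuous and decays exponentially, the limits are (2) and (3).

For (4), integrate the derivative of $\zeta(r_i)ge^{-V}$ along lines parallel to $a_i$, using $\zeta'=\eta^{-1}1_{[-\eta,\eta]}-2\delta_0$. ∎

We also write $\mathcal L$ for the self-adjoint closure. It is invertible on centered functions. Consequently,
$$
\|\nabla u\|_\pi^2\le C_\pi\|\mathcal Lu\|_\pi^2,\quad\text{and every centered } f \text{ is an } L^2(\pi)\text{ limit of } \mathcal Lu_k \text{ with } u_k\in C_c^\infty.\tag{5}
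$$

### B. Proofs of Theorem 1 and Corollary 1

By density, assume $f\in C_c^\infty$. We construct a random variable that is centered given $\omega$ and whose covariance with $f$ is $-\int f\mathcal Lu\,d\pi$.

*Step 1: freezing residuals.* Independently of $(\beta,\omega)$, draw $s$ uniformly from $[0,h]$, and then a set $S_0$ containing each index independently with probability $s$. Put
$$
S=S_0\cup\{i:\omega_i>h^{-2}\},\qquad\Gamma(\beta)=E(\Pi_S\mid\beta).
$$
Given $(\beta,s)$, the indices belong to $S$ independently, with probabilities
$$
\alpha_i=1-(1-s)\{1-q(r_i)\}\le2h .
$$
Since $\Pi_S$ decreases as $S$ grows, $\Gamma(\beta)\succeq\kappa_hI$.

*Step 2: $\Gamma$ varies slowly.* The matrix $F=E(\Pi_S\mid\beta,s)$ is affine in each $\alpha_i$, with
$$
\partial F/\partial\alpha_i=-\Delta_i,\qquad\Delta_i=E(\Pi_{S\setminus\{i\}}-\Pi_{S\cup\{i\}}\mid\beta,s),\qquad0\preceq\Delta_i\preceq I .
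$$
Thus $-\partial F/\partial s=\sum_i\{1-q(r_i)\}\Delta_i\succeq\frac12\sum_i\Delta_i$. Let $D_i=h^{-1}\int_0^h(1-s)\Delta_i\,ds$. Integrating over $s$ and using $0\preceq F\preceq I$ gives
$$
\sum_iD_i^2\preceq\sum_iD_i\preceq(2/h)I .
$$
This bound is the purpose of the random rate $s$.

The function $\Gamma$ is Lipschitz. For a fixed vector $v$, the Jacobian of $\beta\mapsto\Gamma(\beta)v$ is almost everywhere $J_v=\sum_iq'(r_i)(D_iv)a_i^\top$. By Lemma 2.1(2),
$$
\|J_v\|_F^2\le\Big\|\sum_iq'(r_i)^2a_ia_i^\top\Big\|\sum_i|D_iv|^2\le4\|H_h\|\,|v|^2 .
$$
Set $w=\Gamma^{-1}\nabla u$, a compactly supported Lipschitz field. Differentiating $\Gamma w=\nabla u$ gives $\Gamma\nabla w=\nabla^2u-J_w$. Hence
$$
|w|\le|\nabla u|/\kappa_h,\qquad\|\nabla w\|_F^2\le2\kappa_h^{-2}\big(\|\nabla^2u\|_F^2+4\|H_h\||w|^2\big).\tag{6}
$$

*Step 3: Gaussian integration by parts.* Given $(\omega,S_0)$, the set $S$ is fixed and $\beta\sim N(\mu_\omega,P_\omega^{-1})$. Define
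$$
\phi=\Pi_Sw(\beta),\qquad Z=\phi^\top P_\omega(\beta-\mu_\omega)-\operatorname{div}\phi ,
$$
where derivatives are taken with $S$ fixed. Conditionally on $(\omega,S_0)$, Gaussian integration by parts gives
$$
EZ=0,\qquad E(fZ)=E(\nabla f^\top\phi),\qquad EZ^2=E\big[\phi^\top P_\omega\phi+\operatorname{tr}\{(\nabla\phi)^2\}\big].
$$
Now take unconditional expectations. Since $E(\phi\mid\beta)=\Gamma w=\nabla u$, we get $E(fZ)=-\int f\mathcal Lu\,d\pi$. Since $Z$ is centered given $\omega$, the Cauchy–Schwarz inequality gives $\{E(fZ)\}^2\le\mathcal E(f)\,EZ^2$.

It remains to bound $EZ^2$. We have $\operatorname{tr}\{(\nabla\phi)^2\}\le\|\nabla w\|_F^2$. For $i\in S$, $a_i^\top\phi=0$. For $i\notin S$, the law of $\omega_i$ given $(\beta,S)$ is its law given $\beta$ and $\omega_i\le h^{-2}$. Lemma 2.1(1) therefore yields
$$
E(\phi^\top P_\omega\phi\mid\beta,S)\le(\|Q\|+6\|H_h\|)|w|^2 .
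$$
Together with (6) and $\kappa_h\le1$, this proves Theorem 1. ∎

**Proof of Corollary 1.** The sampler is equivariant under linear changes of variables, so we may replace $(A,Q)$ by $(AQ^{-1/2},I)$. For $h=1/(4n)$, the random set defining $\kappa_h$ is empty with probability at least $1/2$. So $\kappa_h\ge1/2$, while $\|H_h\|\le4n\|A\|^2$. By (2), the integral in Theorem 1 is at most $(1+4n\|A\|^2)\|\mathcal Lu\|_\pi^2$. Let $\mathcal Lu\to f-Ef$ as in (5). ∎

### C. Properties of the Design

Write $A_I$ for the submatrix of rows in $I$. The moment bound in (A1), Chernoff's inequality and a $1/4$-net of the sphere give, for fixed $I$,
$$
\operatorname{pr}\{\|A_I\|^2>C(|I|+p+s)\}\le e^{-s}.\tag{7}
$$

**Lemma C.1.** *Assume (A1). There is $c_*>0$ such that, for all $n,p$ and $h=c_*p/(n+p)$, with probability at least $1-C/n$ we have $\|A\|^2\le C(n+p)$ and $\kappa_h\ge1/2$.*

**Proof.** The first claim is (7). Call a nonempty set $I$ *bad* if $\lambda_{\min}(A_IA_I^\top)<p/(2K)$. Supersets of bad sets are bad. Let $k=\min(n,\lfloor c_2p\rfloor)$, where $c_2\le c_1$ are small constants chosen below.

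Suppose $k\ge1$ and fix $I$ with $|I|=k$. The off-diagonal part $O$ of $A_IA_I^\top$ is four times the average, over $T\subseteq I$, of its $T\times(I\setminus T)$ block padded with zeros. So $\|O\|\le4\max_T\|A_TA_{I\setminus T}^\top\|$. Conditioning on $A_{I\setminus T}$ and applying (7) in dimension at most $k$ gives
$$
\|A_TA_{I\setminus T}^\top\|^2\le C\|A_I\|^2(k+c_1p)
$$
except with probability $e^{-c_1p}$. Also $\|A_I\|^2\le Cp$ except with probability $e^{-p}$. Choose $c_1$ so that these bounds imply $\|O\|\le p/(2K)$.

A union bound over the $2^k$ sets $T$, and (A1) for the diagonal entries, show that $I$ is bad with probability at most $Ce^{-cp}$. These constants do not depend on $c_2$. Since $k\ge1$ forces $p\ge1/c_2$, we can fix $c_2$ so that this probability is at most $1/16$.

The fraction $U$ of bad $k$-sets is a U-statistic. Markov's inequality gives $\operatorname{pr}(U>1/8)\le Ce^{-cp}$, and Hoeffding's (1963) inequality gives $\operatorname{pr}(U>1/8)\le e^{-\lfloor n/k\rfloor/128}$. The smaller bound is at most $Ce^{-c\sqrt n}$. If $k=0$, set $U=0$.

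Now fix data with $U\le1/8$ and $\|A\|^2\le C(n+p)$. If $S$ is not bad, then $I-\Pi_S\preceq(2K/p)A_S^\top A_S$. Averaging over $S$,
$$
1-\kappa_h\le\operatorname{pr}(|S|>k)+U+\frac{4Kh}{p}\|A\|^2\le\frac{2nh}{c_2p}+\frac18+Cc_* .
$$
This is at most $1/2$ for small $c_*$. ∎

From here on, unless stated otherwise, $n\ge C_0p$ with $C_0$ sufficiently large. Note that $e^{-p\ell}\le1/n$. Put $z=\beta-\beta^*$, $\eta=(p/n)^{3/4}$, and
$$
N_t(\beta)=\{i:|r_i(\beta)|\le t\},\qquad M_t(\beta)=|N_t(\beta)|+\|A_{N_t(\beta)}\|^2,\qquad \mathcal J=\{i:|a_i|^2\ge p/K\}.
$$

**Lemma C.2.** *Assume (A1)–(A3). The following hold with probability at least $1-C/n$.*

*(a) For all $t>0$, $M_t\le Cn$ everywhere and $M_t\le C(nt+p\ell)$ on $\mathcal B$.*

*(b) For $\beta\in\mathcal B$, unit $v$ and $\eta\le t\le1/K$, at least $cnt$ indices $i\in N_t(\beta)\cap\mathcal J$ satisfy $|a_i^\top v|\ge1/K$.*

*(c) For all $\beta$, $V(\beta)-V(\beta^*)\ge cn|z|^2(1+|z|^2)^{-1/2}-Cp\ell$. In particular, $\pi$ is proper.*

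**Proof.** Each estimate below fails with probability at most $Ce^{-p\ell}$.

(a) By (7) and a union bound, $\|A\|^2\le Cn$ and $\max_{|I|\le p}\|A_I\|^2\le Cp\ell$. Fix $\beta'\in\mathcal B$, $t$ and a unit $v$. The variables $\xi_i=\{1+(a_i^\top v)^2\}1\{|r_i(\beta')|\le2t\}$ satisfy $Ee^{\xi_i/K}\le1+Ct$ by (A1) and (A2). Hence $\sum_i\xi_i\le C(nt+s)$ except with probability $e^{-s}$.

Take a union bound over $v$ in a $1/4$-net, dyadic multiples $t\le2$ of $p/n$, and $\beta'$ in a net of $\mathcal B$ of mesh $\epsilon=c(p/n)^{3/2}$. There are $e^{Cp\ell}$ cases, so $M_{2t}(\beta')\le C(nt+p\ell)$ in all of them. If $|\beta-\beta'|\le\epsilon$, then $N_t(\beta)\setminus N_{2t}(\beta')$ has at most $\|A\|^2\epsilon^2/t^2\le p$ elements, and these contribute at most $Cp\ell$. Monotonicity in $t$ and the bound $M_t\le Cn$ cover the other values of $t$.

(b) The events in the second part of (A2) are Boolean combinations of four halfspaces and one fixed set. Their shatter coefficient on $2n$ points is at most $e^{Cp\ell}$. By the relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1), every such event of probability $P$ contains at least $nP/2-Cp\ell$ observations. Here $P\ge t/K$, and $p\ell/(n\eta)$ is small when $C_0$ is large.

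(c) Convolve $\psi$ with the uniform kernel on $[-t,t]$. On $\mathcal B$, the resulting risk has second derivative $t^{-1}E[(a^\top v)^21\{|r|\le t\}]\ge K^{-3}$ in every unit direction $v$. Letting $t\to0$ shows that $R$ is $K^{-3}$-strongly convex on $\mathcal B$.

The centered version of $\sum_i[\psi\{r_i(\beta)\}-\psi\{r_i(\beta^*)\}]$ has sub-Gaussian increments of size $C\sqrt n|\beta-\beta'|$. By Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6), its absolute value on $\{|z|\le t\}$ is at most $Ct(np\ell)^{1/2}$, simultaneously for dyadic $t$ between $(p\ell/n)^{1/2}$ and $1$. By (A3), the prior contributes at least $-K(np)^{1/2}|z|$. So on $\mathcal B$,
$$
V(\beta)-V(\beta^*)\ge\frac{n|z|^2}{2K^3}-C(np\ell)^{1/2}|z|-Cp\ell\ge cn|z|^2-Cp\ell .
$$
On the boundary of $\mathcal B$ this is at least $cn$. Convexity then gives the lower bound $cn|z|$ outside $\mathcal B$. ∎

We now fix data satisfying Lemmas C.1 and C.2. Let $X=z(1+|z|^2)^{-1/2}$. Convexity and (c) give $X^\top\nabla V\ge cn|X|^2-Cp\ell$, and $\operatorname{div}X\le p$. For bounded Lipschitz $g$, integration by parts gives
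$$
\int g^2(X^\top\nabla V-\operatorname{div}X)\,d\pi=2\int g\,X^\top\nabla g\,d\pi .
$$
Applying Young's inequality to the right side, we obtain
$$
\int g^2|X|^2d\pi\le\frac{Cp\ell}{n}\|g\|_\pi^2+\frac C{n^2}\|\nabla g\|_\pi^2.\tag{8}
$$

With $g=1$, Markov's inequality shows that $\pi(|z|\le\rho)\ge3/4$ for $\rho=C(p\ell/n)^{1/2}$. Borell's (1974) lemma for log-concave measures then gives $\pi(|z|>t\rho)\le3^{-t/2}$ for $t\ge1$. For large $C_0$ we conclude that
$$
\pi(|z|\le\rho)\ge3/4,\qquad\pi(\mathcal B^c)\le(p/n)^2,\qquad\|M_\eta\|_\pi\le Cn\eta,\tag{9}
$$
where the last bound follows from the second and (a).

### D. Proof of Theorem 2

*Step 1: the size of the score.* Let $G=\|\nabla V\|_\pi$. Insert (4) with $g=1$ into (3). Since $\sum_{i\in N_\eta}|a_i|^2\le pM_\eta$ and $\sum_{i\in N_\eta}|a_i^\top\nabla V|\le M_\eta|\nabla V|$, we get
$$
G^2\le\operatorname{tr}Q+(p/\eta)\|M_\eta\|_\pi+\|M_\eta\|_\pi G\le Cnp+Cn\eta G .
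$$
Because $n\eta\le(np)^{1/2}$, this gives
$$
G^2\le Cnp,\qquad\sum_{i\in\mathcal J}\pi_i(\mathbb R^p)\le KG^2/p\le Cn.\tag{10}
$$
Also $p=E\{(\beta-E\beta)^\top\nabla V\}\le(pC_\pi)^{1/2}G$, so $C_\pi\ge c/n$.

*Step 2: from hyperplanes to slabs.* Let $u\in C_c^\infty$. Apply (4) with $g=|a_i^\top\nabla u|$, divide by $|a_i|^2$, and sum over $i\in\mathcal J$. The Cauchy–Schwarz inequality gives
$$
\sum_{i\in N_\eta}|\nabla^2u\,a_i|\le M_\eta\|\nabla^2u\|_F,\qquad\sum_{i\in N_\eta}|a_i^\top\nabla u||a_i^\top\nabla V|\le M_\eta|\nabla u||\nabla V| .
$$
Therefore
$$
\begin{aligned}
\frac1\eta\int\sum_{i\in N_\eta\cap\mathcal J}|a_i^\top\nabla u|\,d\pi\le{}&2\sum_{i\in\mathcal J}\int|a_i^\top\nabla u|\,d\pi_i+\Big(\frac Kp\Big)^{1/2}\int M_\eta\|\nabla^2u\|_F\,d\pi\\
&+\frac Kp\int M_\eta|\nabla u||\nabla V|\,d\pi .
\end{aligned}
$$
By (b), the left side is at least $cn\int_{\mathcal B}|\nabla u|\,d\pi$. By Cauchy–Schwarz, (2) and (10), the first term on the right is at most $C\sqrt n\|\mathcal Lu\|_\pi$. By (2) and (9), the second is at most $Cn\eta p^{-1/2}\|\mathcal Lu\|_\pi\le C\sqrt n\|\mathcal Lu\|_\pi$. Hence
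$$
\int_{\mathcal B}|\nabla u|\,d\pi\le\frac C{\sqrt n}\|\mathcal Lu\|_\pi+\frac C{np}\int M_\eta|\nabla u||\nabla V|\,d\pi.\tag{11}
$$
Every term is continuous in the graph norm of $\mathcal L$, so (11) holds on the whole domain of $\mathcal L$.

*Step 3: a test function with bounded gradient.* We use the following consequence of Milman (2009, Theorem 1.5). There is a universal $c_0\in(0,1)$ such that every log-concave density $\pi$ admits a centered 1-Lipschitz function $f$ with $\|f\|_\pi^2\ge c_0C_\pi$.

Put $\lambda=1/C_\pi$ and $u=\lambda(\lambda-\mathcal L)^{-1}f$. For convex $V$, the Langevin semigroup does not increase Lipschitz constants; see Ambrosio, Savaré and Zambotti (2009) for nonsmooth $V$. So $|\nabla u|\le1$. Also $\|\mathcal Lu\|_\pi^2\le\lambda^2\|f\|_\pi^2\le\lambda$.

The spectral measure $\nu$ of $f$ for $-\mathcal L$ is supported on $[\lambda,\infty)$. It has mass at least $c_0/\lambda$ and first moment $\|\nabla f\|_\pi^2\le1$. Thus $\nu[\lambda,2\lambda/c_0]\ge c_0/(2\lambda)$, and
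$$
\int|\nabla u|\,d\pi\ge\|\nabla u\|_\pi^2=\int\frac{s\lambda^2}{(\lambda+s)^2}\,d\nu(s)\ge\frac{c_0}{2(1+2/c_0)^2}=:c_0' .
$$
Insert this $u$ into (11), and use (9) and (10):
$$
c_0'-(p/n)^2\le C(\lambda/n)^{1/2}+C\eta(n/p)^{1/2}=C(\lambda/n)^{1/2}+C(p/n)^{1/4}.
$$
For large $C_0$ this forces $\lambda\ge cn$. ∎

### E. Proofs of Theorem 3 and Its Corollaries

**Upper bound.** Take $h\asymp p/n$ as in Lemma C.1. We have $H_h=\int_0^\infty(t+h)^{-2}A_{N_t}^\top A_{N_t}\,dt$. So on $\mathcal B$, by (a),
$$
\|H_h\|\le C\int_0^1\frac{nt+p\ell}{(t+h)^2}\,dt+Cn\le Cn\ell .
$$
Outside $\mathcal B$ we have $\|H_h\|\le\|A\|^2/h\le Cn^2/p$ and $|X|\ge c$. Therefore, everywhere,
$$
\|Q\|+\|H_h\|\le Cn\ell+C(n^2/p)|X|^2 .
$$
Apply (8) to $g=|\nabla u|$, for which $|\nabla g|\le\|\nabla^2u\|_F$. The integral in Theorem 1 is then at most
$$
C\int\|\nabla^2u\|_F^2\,d\pi+Cn\ell\|\nabla u\|_\pi^2\le C(1+n\ell C_\pi)\|\mathcal Lu\|_\pi^2\le C\ell\|\mathcal Lu\|_\pi^2,
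$$
by (2), (5) and Theorem 2. Letting $\mathcal Lu\to f-Ef$ gives $\operatorname{var}_\pi f\le C\ell\,\mathcal E(f)$.

**Lower bound.** Let $F(\beta)$ be the projection of $\beta$ onto the ball $\{|z|\le\rho\}$. We use its coordinates $F_j$ as test functions.

First we bound their variances from below. For any point $y$ and $t>0$, the field $(\beta-y)/\max(|\beta-y|,t)$ has norm at most one and divergence at least $(p/t)1\{|\beta-y|<t\}$. Integration by parts gives $\pi(|\beta-y|<t)\le tG/p$. Take $y=EF$ and $t=p/(4G)$. By (9), with probability at least $1/2$ we have both $F(\beta)=\beta$ and $|\beta-y|\ge t$. So, by (10),
$$
\sum_j\operatorname{var}_\pi F_j\ge t^2/2\ge cp/n.\tag{12}
$$

Next we bound $P_\omega$ from below. Fix $\beta\in\mathcal B$ and put $W=(n/p)^{1/2}$. For a unit vector $v$, let $I_v=\{i:|a_i^\top v|\ge1/K\}$ and $\Sigma_v=\sum_{i\in I_v}\min(\omega_i,W)$. Then $v^\top P_\omega v\ge\Sigma_v/K^2$. By Lemma 2.1(3) and (b),
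$$
E(\Sigma_v\mid\beta)\ge\frac12\int_{W^{-1/2}}^{1/K}\frac{|I_v\cap N_t(\beta)|}{t^2}\,dt\ge cn\ell .
$$
The summands are independent and lie in $[0,W]$. By Chernoff's bound, $\Sigma_v$ is less than half its mean with probability at most $\exp\{-c\ell(np)^{1/2}\}$. There are at most $e^{Cp\ell}$ distinct sets $I_v$. Hence, for large $C_0$, $P_\omega\succeq cn\ell I$ except with conditional probability $(p/n)^2$.

Since $F$ is 1-Lipschitz and takes values in a ball of radius $\rho$, we have $\sum_j\operatorname{var}(F_j\mid\omega)\le\min(\operatorname{tr}P_\omega^{-1},\rho^2)$. With (9), this gives
$$
\sum_j\mathcal E(F_j)\le\frac{Cp}{n\ell}+2\rho^2(p/n)^2\le\frac{Cp}{n\ell}.
$$
Comparing with (12) yields $t_{\rm rel}\ge c\ell$. ∎

**Proof of Corollary 2.** The first claim follows from (1). For the second, (c) places every mode within distance one of $\beta^*$, and $|\nabla V|\le Cn$ on $\{|z|\le2\}$. So $V\le V(\beta^*)+Cp$ on the starting ball, whose volume is at least $(\sqrt p/n)^p$. By (c),
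$$
\int e^{-V}d\beta\le e^{-V(\beta^*)+Cp\ell}(C/n)^{p/2}.
$$
Thus $d\nu_0/d\pi\le e^{Cp\ell}$, and the first claim applies. ∎

**Proof of Corollary 3.** If $n\ge C_0p$, then (A3) holds and Theorem 3 applies. Otherwise, Lemma C.1 provides $h\ge c$ with $\kappa_h\ge1/2$ and $\|H_h\|\le\|A\|^2/h\le Cp$. By (2) with $Q=pI$, the integral in Theorem 1 is at most $C\|\mathcal Lu\|_\pi^2$. Hence $1\le t_{\rm rel}\le C$. ∎
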